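# Normalization Layers Make Overfitting Benign: Exponential Capacity Control in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization layers are believed to help deep networks generalize, and it has been proposed that they reduce capacity exponentially in their number. We prove such a law, with its exact rate, for infinitely wide ReLU networks that interpolate $m$ noisy samples on the $d$-dimensional sphere.

Without normalization, the excess risk stays above a constant for every target function and every depth up to order $m^{1/d}$. With $K$ batch normalization layers, the capacity of the trained network is of order $(mq^K)^{d/(d-a)}$. Here $q=1/2$ and $a\approx3.618$ when all layers are trained in the kernel regime and $d\ge8$. When only the readout is trained and $d\ge5$, $q\approx0.733$ and $a\approx1.618$. Consequently, *a normalized network of depth $O(\log m)$ fits every noisy label and is still consistent*, and a suitable depth gives the minimax rate over Sobolev classes of order up to $d-a$. The mechanism is not smoothing: the sensitivity of the network to its input grows exponentially while its capacity falls.

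**Keywords:** Normalization, Capacity control, Benign overfitting, Neural tangent kernel, Minimax rates

## 1 Introduction

Batch normalization (BN; Ioffe and Szegedy, 2015) and layer normalization (LN; Ba et al., 2016) are standard parts of deep neural networks (DNNs). They were designed to ease training, but they often improve test performance too, even when the training data are fitted exactly.

Than (2025) proposes that normalizers reduce capacity exponentially in their number. The argument bounds the Lipschitz constant of a network by $\prod_l\|W_l\|/\sigma_l$, where $\sigma_l$ is the standard deviation entering the $l$-th normalizer. However, $\sigma_l$ scales with $W_l$, so large variances alone do not make the function simpler. BN can in fact make gradients and Lipschitz constants grow exponentially with depth (Yang et al., 2019; Soleymani et al., 2026). The underlying question therefore remains:

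> *Can normalization layers make a network generalize when the same network without them cannot, and how does the gain depend on their number?*

We answer it for the feedforward architecture studied by Than, with ReLU activations and infinite width. The network is trained to zero error on noisy labels, with no weight decay and no early stopping. Our contributions are the following.

- *Unnormalized networks overfit up to polynomial depth.* Their excess risk is at least a constant times the noise variance at all depths $K\le cm^{1/d}$ (Theorem 6). Placing LN before the ReLU does not change this.
- *BN controls capacity exponentially.* We determine the capacity of the trained network up to constant factors. Each additional layer divides this quantity by an explicit constant (Theorem 8).
- *Logarithmic depth gives optimal generalization.* The interpolating BN network is consistent for every square-integrable target. It attains the minimax rate $m^{-2s/(2s+d)}$ for smoothness $s\le d-a$, with no logarithmic loss (Theorem 9 and Corollary 10).

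Normalization thus reduces the depth needed for consistent interpolation exponentially. To our knowledge, this is also the first proof of rate-optimal benign overfitting in fixed dimension for a network with an unmodified ReLU activation.

*Organization:* Section 2 reviews related work and fixes notation. Section 3 computes the kernels of normalized networks. Section 4 treats capacity, Section 5 treats generalization, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work and Notations

### 2.1 Further related work

*Signal Propagation Aspect:* Yang et al. (2019) derive the mean-field recursion of BN for a finite batch and find gradient explosion at its symmetric fixed point. We borrow their Laplace transform treatment of the normalizing variance. Jacot et al. (2022) relate normalization to the chaotic phase of the tangent kernel. Centered activations and BN are known to improve the conditioning of the Gram matrix exponentially fast (Agarwal et al., 2021; Daneshmand et al., 2021). For a fixed sample, predictions in the chaotic phase decay with depth (Xiao et al., 2020). We need estimates at all spatial scales at once, because our depth grows with the sample size.

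*Generalization Aspect:* Existing explanations of the benefit of normalization use sharpness reduction near minimizers (Lyu et al., 2022) or the implicit bias of shallow models (Cao et al., 2023). They do not describe the effect of many layers.

*Interpolation Aspect:* Interpolation can be statistically optimal (Belkin et al., 2019). In high dimension, the rough part of a kernel acts as a ridge penalty (Liang and Rakhlin, 2020). In fixed dimension, interpolation with Sobolev-type kernels, including ReLU kernels of fixed depth, is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023).

The two closest positive results both change the activation. Haas et al. (2023) recover good rates by adding high-frequency fluctuations that depend on $m$. Radhakrishnan et al. (2023) show that iterating a centered activation produces a singular kernel, whose exponent is set by two slopes. They obtain consistent classification with an activation designed for the input dimension. Our exponent $\alpha$ arises in the same way as theirs.

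### 2.2 Notations

Inputs lie on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$ fixed. Integrals and $\|\cdot\|_2$ refer to the uniform distribution $P$, and $\theta$ is the angle between two inputs. The symbols $\lesssim,\asymp$ and the constants $c,C$ may depend on $d$ and on fixed exponents, but never on $m$, the depth or the target.

A *kernel* is a continuous positive semidefinite function $T(\theta)$. It acts on $L^2(P)$, with operator norm $\|T\|\le\int|T|$ and trace $\operatorname{tr}T=T(0)$. We write $\preceq$ for the semidefinite order. Products of kernels are pointwise. By Schur's theorem, multiplying by a kernel $U$ preserves $\preceq$, and $\|TU\|\le\|T\|\operatorname{tr}U$.

The spherical harmonics of degree $k$ form an eigenspace of $T$. Its dimension $d_k\asymp(1+k)^{d-1}$ increases with $k$, and $d_1=d+1$. The eigenvalue is $\lambda_k(T)=\int TP_k$, and $T=\sum_kd_k\lambda_kP_k$. Here $P_k(\theta)$ is the Gegenbauer function with $P_k(0)=1$. It satisfies
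$$|P_k|\le1,\qquad 1-P_k(\theta)\le k^2\theta^2/2,\qquad \lim_{k\to\infty}P_k(\theta)=0\ \text{ for }0<\theta<\pi. \tag{1}$$
We write $f_k$ for the degree-$k$ component of $f$, and $\|f\|_{H^s}^2=\sum_k(1+k)^{2s}\|f_k\|_2^2$.

The arc-cosine function (Cho and Saul, 2009) is
$$\Phi(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},\qquad \Phi'(r)=\frac12+\frac{\arcsin r}{\pi}.$$
Throughout,
$$B=\frac{\pi}{\pi-1},\qquad A=\frac B2,\qquad \alpha=\frac{2\log(1/A)}{\log B}\approx1.618,\qquad R_l=B^{l/2}.$$
Thus $A^l=R_l^{-\alpha}$ and $2^{-l}=R_l^{-\alpha-2}$.

## 3 Kernels of normalized networks

**Definition 1 (DNN).** A network of depth $K$ with normalizer $\mathsf{NO}$ computes $z_0=W_0x$ and
$$z_{l+1}=\sqrt{2/n_l}\;W_{l+1}\,\mathrm{ReLU}(\mathsf{NO}(z_l)),\qquad 0\le l<K.$$
Here $n_l$ is the width of $z_l$, the output $z_K$ is scalar, and all weights are initialized as independent standard Gaussians.

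As in Than (2025), normalizers have no scale or shift parameters. BN uses the population mean and variance of each neuron, which are treated as constants under differentiation. We compute them at initialization and set the smoothing constant to zero.

Let the widths tend to infinity one after another (Jacot et al., 2018). Each coordinate of $z_l$ becomes a Gaussian process with covariance $F_l$ and tangent kernel $\Theta_l$, starting from $F_0=\Theta_0=\cos\theta$.

The data are $y_i=f(x_i)+\varepsilon_i$ for $i\le m$, where $f\in L^2(P)$ and the $x_i\sim P$ are independent. The noise variables are independent of each other and of the inputs, with mean zero and variance $\sigma^2$.

**Definition 2 (Trained network).** The trained network is the interpolant
$$\hat f(x)=T(x,X)\,T(X,X)^{-1}y,\qquad X=(x_1,\dots,x_m),$$
with $T=F_K$ for *readout training* and $T=\Theta_K$ for *full training*. Its excess risk is $\mathbb E\|\hat f-f\|_2^2$.

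These are the usual kernel-regime limits of gradient descent on the squared loss, started from zero output.

### 3.1 Batch normalization

Let $z$ be a Gaussian process with covariance $F_l$, and put $\hat z=(z-\int z)/\sqrt{\operatorname{Var}_Pz}$. The law of large numbers over neurons gives
$$F_{l+1}=2\,\mathbb E\big[\hat z(x)_+\hat z(x')_+\big],\qquad 
\Theta_{l+1}=F_{l+1}+2\,\mathbb E\Big[\frac{\mathbf 1\{\hat z(x)>0,\ \hat z(x')>0\}}{\operatorname{Var}_Pz}\Big]\Theta_l. \tag{2}$$
The variance is random across neurons, so (2) is not a pointwise recursion. It is, however, an exact mixture of simpler ones.

Write $F_l=\lambda_0(F_l)+V_l\rho_l$, where $\rho_l$ is a kernel with trace one and mean zero. For $t\ge0$, let $\rho_{l,t}$ be the trace-one kernel with eigenvalues proportional to $\lambda_k(\rho_l)/(1+2t\lambda_k(\rho_l))$.

**Lemma 3.** Let $d\ge5$. For each $l$ there are a number $\beta_l\ge1$ and random variables $t,t'\ge0$, with $\mathbb Et^2\le9$ and $\mathbb Et'\le5$, such that
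$$F_{l+1}=\mathbb E\,\Phi(\rho_{l,t}),\qquad \Theta_{l+1}=F_{l+1}+\beta_l\,\mathbb E[\Phi'(\rho_{l,t'})]\,\Theta_l.$$

**Lemma 4.** Let $d\ge5$. Uniformly in $l$ and $\theta$,
$$1-\rho_l(\theta)\asymp\min\{1,R_l^2\theta^2\},\qquad|\rho_l(\theta)|\lesssim(R_l\theta)^{-\alpha},\qquad\beta_l=B(1+O(A^l)).$$

Both lemmas are proved in Appendix A. They show that BN builds a spike of exponentially small width $1/R_l$, with a tail of size at most $A^l\theta^{-\alpha}$.

### 3.2 Layer normalization

Without normalization,
$$F_{l+1}=\Phi(F_l),\qquad \Theta_{l+1}=F_{l+1}+\Phi'(F_l)\,\Theta_l. \tag{3}$$
The same recursion holds for $\mathsf{NO}=\mathsf{LN}$, because the mean and variance of $z_l(x)$ across neurons tend to $0$ and $1$ (Jacot et al., 2022).

## 4 Capacity control of normalization layers

All these networks can fit arbitrary labels. We therefore measure capacity by how much of the fitted noise reaches test points.

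**Definition 5 (Capacity).** Write $\hat f=\sum_iy_iu_i$, where the functions $u_i$ depend only on $X$. The capacity is
$$\operatorname{Cap}=m\,\mathbb E\sum_{i=1}^m\|u_i\|_2^2.$$

The excess risk equals the risk with noiseless labels plus $\sigma^2\operatorname{Cap}/m$. Least squares on $D$ well-conditioned features has capacity about $D$, so this is an effective number of parameters.

### 4.1 The capacity of an unnormalized DNN

**Theorem 6 (Lower bound).** For every $d\ge2$ there is $c>0$ with the following property. For the kernels (3), in both training modes, and for all $1\le K\le cm^{1/d}$,
$$\operatorname{Cap}\ge cm.$$
Hence the excess risk is at least $c\sigma^2$ for every target $f$.

The proof is in Appendix D. Unlike the fixed-depth results of Section 2.1, the bound is uniform up to polynomial depth.

### 4.2 Exponential capacity control by BN

The results for BN use the following parameters. In both rows $q^K=R_K^{-a}$ and $2a<d$.

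| Training | $T$ | $q$ | $a$ | Dimension |
|---|---|---|---|---|
| readout | $F_K$ | $A$ | $\alpha$ | $d\ge5$ |
| full | $B^{-K}\Theta_K$ | $1/2$ | $\alpha+2$ | $d\ge8$ |

Rescaling $\Theta_K$ does not change $\hat f$. The next lemma, proved in Appendix B, describes the spectrum.

**Lemma 7.** Let $R=R_K$ and $\lambda_k=\lambda_k(T)$. For all large $K$, we have $\operatorname{tr}T\lesssim1$ and:

1. $\lambda_k\gtrsim R^{-a}(1+k)^{a-d}$ for $k\le R$.
2. $\lambda_k\gtrsim R^{-d}(1+k/R)^{-d-3}$ for all $k$.
3. $\sum_kd_k\min\{1,R^a\omega^{d-a}\lambda_k\}^2\lesssim\omega^d$ for all $\omega\ge K$.

**Theorem 8 (DNN+BN).** Fix $\eta>0$ and put
$$D=(m\,q^K)^{d/(d-a)}.$$
If $m$ is large and $m^\eta\le D\le m^{1-\eta}$, then the network with $K$ BN layers has
$$\operatorname{Cap}\asymp D.$$

The proof is in Appendix C.

**Remark.** The theorem has three implications.

- *Depth acts as a regularization parameter.* Under full training, each BN layer has the same effect on $D$ as halving the sample size. A window of $O(\log m)$ layers takes the capacity from nearly $m$ to nearly constant.
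- *Capacity and sensitivity move in opposite directions.* By Lemma 4, the mean squared input gradient of the BN network at initialization is of order $B^K$. Under (3) it is of order one. The sharp spikes absorb the label noise on a set of small measure, while the tail of the kernel learns the signal.
- *The gain is exponential in depth.* BN reaches capacity $o(m)$ with $O(\log m)$ layers. Without it, $\Omega(m^{1/d})$ layers are necessary.

## 5 Benefits in generalization

Small capacity is useful only if the signal is still learned. The next theorem, also proved in Appendix C, shows that it is.

**Theorem 9.** Under the assumptions of Theorem 8, let $\omega=D^{1/d}$. For every $f\in L^2(P)$,
$$\mathbb E\|\hat f-f\|_2^2\ \lesssim\ \sum_k\min\Big\{1,\frac{1+k}{\omega}\Big\}^{2(d-a)}\|f_k\|_2^2\ +\ \frac{\sigma^2D}{m}.$$

**Corollary 10 (Benign overfitting).** Let the BN network have depth $K=\lceil\kappa\log_{1/q}m\rceil$.

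1. If $a/d<\kappa<1$, the excess risk tends to zero for every $f\in L^2(P)$.
2. If $0<s\le d-a$ and $\kappa=(2s+a)/(2s+d)$, then for large $m$,
$$\mathbb E\|\hat f-f\|_2^2\lesssim(\|f\|_{H^s}^2+\sigma^2)\,m^{-2s/(2s+d)}.$$

*Proof.* We have $D\asymp m^{(1-\kappa)d/(d-a)}$, and this exponent lies in $(0,1)$. The first claim follows from Theorem 9 by dominated convergence. In the second, $\omega\asymp m^{1/(2s+d)}$, and the sum in Theorem 9 is at most $\omega^{-2s}\|f\|_{H^s}^2$. ∎

The rate in the second claim is the classical minimax rate for Sobolev balls under Gaussian noise. As an example of the first, take $d\ge8$ and $\lceil\frac12\log_2m\rceil$ layers, all of them trained. With BN, the network is consistent for every target. Without BN, it is inconsistent for every target whenever $\sigma>0$.

*Comparison with existing results:* Haas et al. (2023) build a spike into the activation and tune it with $m$. Here the architecture creates the spike, and only the depth is chosen. Radhakrishnan et al. (2023) take the depth to infinity before $m$, and match the singularity of the kernel to the dimension. At logarithmic depth, the fixed exponent of ReLU works in every dimension in the table and gives regression rates.

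## 6 Conclusion

For wide ReLU networks, exponential capacity control by normalization is real. BN reduces the effective number of parameters at an explicit exponential rate, and logarithmically many layers make interpolation statistically optimal. This happens while the network becomes exponentially more sensitive to its input.

The results have limitations. They concern the infinite-width kernel regime, uniform inputs on the sphere, and fixed population statistics. They do not cover feature learning, mini-batch statistics, or the smallest dimensions.

## Appendix A. Properties of Batch norm

Put $\psi=B(\Phi-1/\pi)$. Then
$$\psi(r)=Ar+\sum_{N\ge2\text{ even}}p_Nr^N,\qquad p_N\asymp N^{-5/2},\qquad\sum_Np_N=1-A.$$
The function $\psi$ is increasing, strictly convex and $B$-Lipschitz on $[-1,1]$, and $\psi(-1)=1-B>-1/2$. The function $\varphi(y)=1-\psi(1-y)$ is increasing and concave on $[0,2]$. It satisfies $\varphi(y)=By(1-O(\sqrt y))$ and $\varphi(1/2)>0.57$.

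### A.1 Proof of Lemma 3

Write $\lambda_k=\lambda_k(\rho_l)$. Let $\zeta$ be a Gaussian process with covariance $\rho_l$, and put $Q=\int\zeta^2$. In (2) we may take $\hat z=\zeta/\sqrt Q$ and $\operatorname{Var}_Pz=V_lQ$.

Let $Z(t)=\mathbb Ee^{-tQ}$. Tilting the law of $\zeta$ by $e^{-tQ}/Z(t)$ gives a Gaussian process with covariance $v_t\rho_{l,t}$, where
$$v_t=\sum_k\frac{d_k\lambda_k}{1+2t\lambda_k}=-\frac{Z'(t)}{Z(t)}.$$
Insert $1/Q=\int_0^\infty e^{-tQ}dt$ into (2) and use the arc-cosine formulas. This gives
$$F_{l+1}=\int_0^\infty Z(t)\,v_t\,\Phi(\rho_{l,t})\,dt,$$
and the multiplier of $\Theta_l$ is $V_l^{-1}\int_0^\infty Z(t)\Phi'(\rho_{l,t})\,dt$.

Give $t$ the density $Zv=-Z'$, give $t'$ the density $Z/\mathbb EQ^{-1}$, and set $\beta_l=\mathbb EQ^{-1}/V_l$. Since $\mathbb EQ=1$ and $V_l\le1$, we have $\mathbb EQ^{-1}\ge1$ and $\beta_l\ge1$.

Finally, $Q$ is a convex combination of variables $\chi^2_{d_k}/d_k$ with $d_k\ge6$. Jensen's inequality gives $\mathbb EQ^{-2}\le36/8$. Hence $\mathbb Et^2=2\mathbb EQ^{-2}\le9$ and $\mathbb Et'\le\mathbb EQ^{-2}\le5$. ∎

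### A.2 Proof of Lemma 4

Put $\Lambda_l=\|\rho_l\|$, $e_l=\int\rho_l^2$ and $\gamma_l=1-\rho_l$. Then $e_l\le\Lambda_l\le\sqrt{e_l}$ and $\Lambda_l\le1/6$.

*Step 0: one layer.* We have $(1+2t\Lambda_l)^{-1}\le v_t\le1$. Comparing eigenvalues gives
$$r_t\rho_l\preceq\rho_{l,t}\preceq(1+2t\Lambda_l)\rho_l,\qquad r_t=\frac1{v_t(1+2t\Lambda_l)}\in\Big[\frac1{1+2t},\,1\Big]. \tag{4}$$
The kernel $\rho_l-v_t\rho_{l,t}$ is positive semidefinite, with trace $1-v_t\le2te_l$. Also $Z(t)\ge e^{-t}$. Therefore
$$|\rho_{l,t}-\rho_l|\le4te_l,\qquad \mathbb Er_t=\int_0^\infty\frac{Z(t)\,dt}{1+2t\Lambda_l}\ge\frac1{1+2\Lambda_l}. \tag{5}$$

Let $\mu_l=\mathbb E\int\psi(\rho_{l,t})$. By Lemma 3,
$$\rho_{l+1}=\frac{\mathbb E\psi(\rho_{l,t})-\mu_l}{1-\mu_l},\qquad V_{l+1}=\frac{1-\mu_l}B. \tag{6}$$
Since $0\le\psi(r)-Ar\le(1-A)r^2$, we have $0\le\mu_l\le1-A$, and (5) gives $\mu_l\lesssim e_l$. Consequently
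$$|\rho_{l+1}-\psi(\rho_l)|\le Ce_l. \tag{7}$$

The relation $T\preceq U$ implies $T(0)-T(\theta)\le U(0)-U(\theta)$. So (4)–(6) and the concavity of $\varphi$ give
$$\frac{\varphi(\gamma_l)}{1+2\Lambda_l}\le\gamma_{l+1}\le B(1+C\Lambda_l)\,\gamma_l. \tag{8}$$

*Step 1: $\Lambda_l\to0$.* Since $1+2\Lambda_l\le4/3$ and $B>1.4$, there is $c_1>0$ such that $\gamma_{l+1}\ge1.05\min\{\gamma_l,c_1\}$. Thus
$$\gamma_l(\theta)\ge\min\{c_1,\ 1.05^l(1-\cos\theta)\}. \tag{9}$$
Define
$$\Gamma=\sup_{0<\theta<\pi}\limsup_l\rho_l(\theta),\qquad M_{l,n}=\sum_{k\le n}d_k\lambda_k(\rho_l),\qquad M=\sup_n\limsup_lM_{l,n}.$$
By (9), $\Gamma<1$.

Integrate $\rho_l$ against the heat kernel at time $\tau$, which is a probability density with eigenvalues $e^{-\tau k(k+d-1)}$. The integral is at least $e^{-\tau n(n+d-1)}M_{l,n}$. By Fatou's lemma, its upper limit is at most $\Gamma$. Letting $\tau\to0$ gives $M\le\Gamma$.

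Conversely, $\lambda_k(\rho_l)\le1/d_n$ for $k>n$. So the degrees $k\le n$ carry trace at most $M_{l,n}+2t/d_n$ in $\rho_{l,t}$, and
$$\rho_{l,t}(\theta)\le M_{l,n}+2t/d_n+\sup_{k>n}|P_k(\theta)|.$$
By (6), $\rho_{l+1}\le\mathbb E\psi(\rho_{l,t})$. Letting $l\to\infty$ and then $n\to\infty$, and using (1), we get $\Gamma\le\psi(M)$.

Hence $M\le\psi(M)$ and $M<1$. Since $\psi(r)<r$ on $(0,1)$, we conclude that $M=0$. Because $\Lambda_l\le\max\{M_{l,n},1/d_n\}$ for every $n$, it follows that $\Lambda_l\to0$.

*Step 2: geometric decay.* By Step 1, (7) and (8), there is $l_1\ge1$ such that, for $l\ge l_1$,
$$\rho_l\ge-\tfrac12,\qquad\gamma_{l+1}\ge1.1\min\{\gamma_l,\tfrac12\},\qquad e_l\le\tfrac1{400}. \tag{10}$$
With (9), this shows that $|\rho_l|\le1/2$ outside a cap of radius $C\cdot1.1^{-l/2}$. Taking $L^2$ norms in (7) gives
$$\sqrt{e_{l+1}}\le\Big(\frac{1+A}2+C\sqrt{e_l}\Big)\sqrt{e_l}+C\cdot1.1^{-ld/4}.$$
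Since $e_l\to0$, it decays geometrically. In particular, $\sum_l\Lambda_l\le\sum_l\sqrt{e_l}<\infty$.

*Step 3: the spike.* Now (8) gives $\gamma_l\lesssim R_l^2\theta^2$. Fix $\theta>0$, and let $L$ be the first $l\ge l_1$ with $\gamma_l(\theta)\ge1/2$. By (10), $\gamma_l\ge1/2$ from then on. Before that it grows geometrically, so $\sum_{l<L}\sqrt{\gamma_l}\lesssim1$.

On $[0,1/2]$ we have $\varphi(y)\ge Bye^{-C\sqrt y}$. Thus (8) and (9) give $\gamma_l\gtrsim R_l^2\theta^2$ for $l\le L$. This proves the first claim. It also gives $R_L\theta\lesssim1$, that is, $A^{-L}\lesssim\theta^{-\alpha}$.

*Step 4: the tail.* For $l\ge L$ we have $|\rho_l|\le1/2$ and
$$|\rho_{l+1}|\le\big(A+(1-A)|\rho_l|\big)|\rho_l|+Ce_l.$$
This first gives $\sum_{l\ge L}|\rho_l|\lesssim1$. Unrolling the same inequality then gives
$$|\rho_l(\theta)|\lesssim A^l(\theta^{-\alpha}+S_l),\qquad S_l=1+\sum_{j<l}A^{-j}e_j.$$
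The bound is trivial for $l<L$.

Since $2\alpha<d$, the function $\theta^{-\alpha}$ is square integrable, so $\sqrt{e_l}\lesssim A^lS_l$. Hence $S_{l+1}\le S_l(1+C\sqrt{e_l})$, and $S_l$ is bounded by Step 2. This proves the second claim, together with
$$\Lambda_l\le\sqrt{e_l}\lesssim A^l. \tag{11}$$
Finally, $\mathbb EQ^{-1}=\mathbb E[1/v_t]=1+O(\Lambda_l)$. With (6), this gives the claim about $\beta_l$. ∎

## Appendix B. The spectrum of DNNs with normalization

This appendix proves Lemma 7. Put $\delta_i=\mathbb E\Phi'(\rho_{i,t'})$. It is a trace-one kernel with values in $[0,1]$, and
$$\delta_i=\tfrac12+\sum_{N\text{ odd}}p'_N\,\mathbb E\rho_{i,t'}^N,\qquad p'_N\asymp N^{-3/2}.$$
By Lemmas 3 and 4, $B^{-K}\Theta_K$ lies, in the order $\preceq$, between two constant multiples of
$$\sum_{l=0}^KB^{-l}F_l\prod_{i=l}^{K-1}\delta_i. \tag{12}$$
Since $\operatorname{tr}F_l=1$, the trace bound follows in both modes.

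### B.1 Lower bounds

Let $j\ge l_1$ and $t\le10$. Let $w(\theta)\in[0,1]$ satisfy $w\ge1/2$ for $\theta\le c_0/R_j$, with $c_0>0$ fixed. We claim that for all $N$ above a constant,
$$\lambda_k(w\rho_{j,t}^N)\gtrsim\Omega^{-d}\quad\text{whenever }k\le c\,\Omega,\qquad\text{where }\Omega=R_j\sqrt N. \tag{13}$$

By Lemma 4, (4), (5), (10) and (11), the kernel $\rho_{j,t}$ satisfies the first two estimates of Lemma 4, and $\rho_{j,t}\ge-0.6$. Since $\alpha>1$, this gives $|\rho_{j,t}|\le(1+cR_j^2\theta^2)^{-1/2}$. Bernoulli's inequality then gives
$$|\rho_{j,t}|^N\le(1+c\,\Omega^2\theta^2)^{-(d+3)/2}\qquad\text{for }N\ge d+3.$$

We now estimate $\int w\rho_{j,t}^NP_k$.

- On a cap of radius $c/\Omega$ we have $w\rho_{j,t}^N\ge1/4$. So its positive part has integral $\gtrsim\Omega^{-d}$.
- Its negative part has integral $\lesssim0.6^NR_j^{-d}$, which is negligible in comparison for large $N$.
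- By (1), replacing $P_k$ by $1$ changes the integral by $O(k^2\Omega^{-d-2})$.

These three estimates prove (13).

*Readout training.* By (4) and (5), $\mathbb E\rho_{l,t}\succeq\rho_l/(1+2\Lambda_l)$. In (6), keep the nonlinear terms at layer $j$ and only the linear term afterwards. For $k\ge1$ and $j<K$, this gives
$$\lambda_k(F_K)\gtrsim A^{K-j}\sum_{N\ge2\text{ even}}p_N\,\mathbb E\lambda_k(\rho_{j,t}^N).$$
For $k=0$ we have $\lambda_0(F_K)\ge1/\pi$.

*Full training.* Keep the term $l=1$ of (12). Use $F_1\succeq1/\pi$, and $\delta_i\succeq1/2$ for $i>j$. With $w=\prod_{1\le i<j}\delta_i$, this gives
$$\lambda_k(T)\gtrsim2^{-(K-j)}\sum_{N\text{ odd}}p'_N\,\mathbb E\lambda_k(w\rho_{j,t'}^N).$$
Here $1-\delta_i\lesssim\mathbb E\sqrt{1-\rho_{i,t'}}\lesssim R_i\theta$, so $w\ge1-CR_j\theta$, as (13) requires.

In both cases all terms are nonnegative, and $t,t'\le10$ with probability at least $1/2$. Summing (13) over $N\ge C(1+k/R_j)^2$ gives
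$$\lambda_k(T)\gtrsim(R_j/R)^aR_j^{-d}(1+k/R_j)^{-d-3}\qquad(l_1\le j<K).$$
Choosing $R_j\asymp1+k$ proves claim 1. Choosing $j=K-1$ proves claim 2.

### B.2 Upper bound

Say that a kernel has *profile* $(w_j)_{j\ge0}$ if it is a sum of kernels $U^{(j)}$ with
$$\operatorname{tr}U^{(j)}\le w_j,\qquad\|U^{(j)}\|\le w_jR_j^{-d}.$$
We use four elementary properties:

- Profiles add under sums.
- Multiplication by a kernel of trace $u$ multiplies a profile by $u$.
- A profile passes to any smaller kernel, by rescaling the pieces in each eigenspace.
- Any kernel of trace $u$ has the profile $(u,0,0,\dots)$.

**Claim.** The kernel $\rho_l$ has profile $(CA^{l-j})_{j\le l}$.

We show, by downward induction on $N=d,\dots,1$, that $\rho_l^N$ has profile $(CA^{N(l-j)})_{j\le l}$ for every $l$. For $N=d$, Lemma 4 and $\alpha>1$ give $\|\rho_l^d\|\le\int|\rho_l|^d\lesssim R_l^{-d}$. So the whole kernel can be placed at level $j=l$.

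Let $N<d$. By (4), (6), (11) and $\mathbb Et^2\le9$,
$$\rho_{l+1}\preceq A(1+CA^l)\rho_l+\rho_l^2U_l$$
for a kernel $U_l$ of bounded trace. Take $N$-th powers and unroll the recursion. This gives
$$\rho_l^N\preceq CA^{Nl}\rho_0^N+\sum_{i<l}A^{N(l-i)}\rho_i^{N+1}U_i',\qquad\operatorname{tr}U_i'\lesssim1.$$
By the induction hypothesis, the weight at level $j$ is
$$\lesssim\sum_{i=j}^lA^{N(l-i)}A^{(N+1)(i-j)}\lesssim A^{N(l-j)}.$$
This proves the claim. Thus $F_K$, apart from a constant kernel, has profile $(CA^{K-j})_{j\le K}$.

For full training, put $g_i=2\delta_i-1$. It has trace one. By (4), $g_i\preceq\rho_iU$ with $\operatorname{tr}U\lesssim1$, so $g_i$ has profile $(CA^{i-j})_{j\le i}$. The $l$-th term of (12) is at most
$$2^{-K}A^{-l}(1+\rho_l)\prod_{i=l}^{K-1}(1+g_i).$$

Split $\rho_l$ and each $g_i$ into their pieces and expand the product. Assign each term other than $1$ to the highest level $j$ among its factors. Such a term has one factor at level $j$, and these factors have total weight $\lesssim A^{(l-j)_+}$. Its other factors have level at most $j$, and their products have total trace
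$$\lesssim\prod_{i\ge l}\big(1+\min\{1,CA^{i-j}\}\big)\lesssim2^{(j-l)_+}.$$
Summing over $l$ gives weight $\lesssim2^{j-K}(1+KB^{-j})$ at level $j$.

In both modes, therefore, $T$ is bounded by a constant kernel plus a kernel with profile
$$w_j=C(R_j/R)^a(1+KR_j^{-2}).$$
The constant affects only $k=0$. Let $\omega\ge K$. The levels with $R_j\le\omega$ have total trace $\lesssim(\omega/R)^a$. Since $2a<d$, the other levels have total Hilbert–Schmidt norm at most
$$\sum_{R_j>\omega}w_jR_j^{-d/2}\lesssim R^{-a}\omega^{a-d/2}.$$
Claim 3 follows from $\min\{1,x+y\}^2\le2x+2y^2$ for $x,y\ge0$. ∎

## Appendix C. From the spectrum to generalization

### C.1 Facts about interpolation

Let $\mathcal H$ be the reproducing kernel Hilbert space of $T$, and let $Ig=\sum_ig(x_i)u_i$. On $\mathcal H$, the map $I$ is the orthogonal projection onto the span of the functions $T(\cdot,x_i)$. Define the posterior covariance
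$$\Sigma(x,x')=T(x,x')-T(x,X)T(X,X)^{-1}T(X,x'),$$
viewed as an operator on $L^2(P)$. Define $\Sigma_i$ in the same way with $x_i$ omitted. The following standard facts come from the projection property.

**(a)** $0\preceq\Sigma\preceq\Sigma_i\preceq T$.

**(b)** $\langle g,\Sigma g\rangle=\min_w\|gP-\sum_iw_i\delta_{x_i}\|_T^2$, where $\|\nu\|_T^2=\iint T\,d\nu\,d\nu$. The same formula with $\delta_x$ in place of $gP$ gives $\Sigma(x,x)$.

**(c)** $Tg-ITg=\Sigma g$. By duality, $\|h-Ih\|_2^2\le\|\Sigma\|\,\|h\|_{\mathcal H}^2$.

**(d)** $u_i=\Sigma_i(\cdot,x_i)/\Sigma_i(x_i,x_i)$, and $\|\Sigma_i(\cdot,x)\|_2^2\le\|\Sigma_i\|\,\Sigma_i(x,x)$. If $h(x_j)=\mathbf 1\{j=i\}$ for all $j$, then $\Sigma_i(x_i,x_i)\ge\|h\|_{\mathcal H}^{-2}$.

**Lemma 11.** Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of the harmonics of some set of degrees, with $T\phi_j=\ell_j\phi_j$ and $\ell_j>0$. If $\sum_j\mathbb E\langle\phi_j,\Sigma\phi_j\rangle/\ell_j\le n/2$, then $\operatorname{Cap}\ge n/4$.

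*Proof.* By (c), $\langle\phi_j,I\phi_j\rangle=1-\langle\phi_j,\Sigma\phi_j\rangle/\ell_j$. By rotation invariance, $\sum_j\phi_j(x)^2=n$. Hence
$$\frac n2\le\mathbb E\sum_i\Big\langle u_i,\sum_j\phi_j(x_i)\phi_j\Big\rangle\le\sqrt n\,\mathbb E\sum_i\|u_i\|_2\le\sqrt{n\operatorname{Cap}}.\qquad∎$$

### C.2 Proofs of Theorems 8 and 9

The assumptions give $R^a\omega^{d-a}=m$ and $K\asymp\log m$. So $K\le\omega\le R$ for large $m$, and Lemma 7 applies. Moreover,
$$mR^{-d}=(D/m)^{d/a-1}\le D/m. \tag{14}$$

*Step 1: for every fixed $p\ge1$, $\mathbb E\|\Sigma_i\|^p\lesssim m^{-p}$.* We write $m$ for the $m-1$ points defining $\Sigma_i$, which affects only constants. We use the least-squares splitting of Krieg and Ullrich (2021), together with two matrix Chernoff bounds (Tropp, 2015, Theorems 5.1.1 and 7.2.1).

These bounds are as follows. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$, and let $M=\mathbb EY$. Then
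$$\Pr\{\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(M)\}\le n\,e^{-\lambda_{\min}(M)/(8L)},$$
$$\Pr\{\|Y\|\ge uL\}\le2\,\frac{\operatorname{tr}M}{\|M\|}\Big(\frac{e\|M\|}{uL}\Big)^u\qquad\text{for }u\ge1+\|M\|/L.$$
The second bound is dimension-free and extends to trace-class operators by truncation.

Let $\mathcal V$ be the span of the harmonics with $\lambda_k>\tau:=m^{-1-\eta/4}$. By claim 3 of Lemma 7 and $d/(d-a)<2$,
$$\dim\mathcal V\lesssim Dm^{\eta/2}\le m^{1-\eta/2}.$$
Apply the first bound with $L=\dim\mathcal V$. Except with probability smaller than any power of $1/m$, the empirical Gram matrix of an orthonormal basis of $\mathcal V$ is at least $1/2$.

On this event, every unit $g\in L^2$ admits weights with $\|w\|^2\le2/m$ and
$$\sum_jw_j\phi(x_j)=\langle g,\phi\rangle\qquad\text{for all }\phi\in\mathcal V.$$
Let $T'$ be the part of $T$ orthogonal to $\mathcal V$. By (b),
$$\|\Sigma_i\|\le2\tau+4\|T'(X,X)\|/m.$$

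The norm $\|T'(X,X)\|$ equals that of a sum of $m$ independent rank-one operators. Each has norm $\operatorname{tr}T'\lesssim1$. The mean of the sum has trace $O(m)$ and norm at most $m^{-\eta/4}$. The second bound, with a large constant $u$, gives $\|T'(X,X)\|\lesssim1$ except with probability $O(m^{-p})$. On the exceptional events we use $\|\Sigma_i\|\le\operatorname{tr}T\lesssim1$.

*Step 2: local bumps.* As in Rakhlin and Zhai (2019), we compare with disjoint bumps. Put
$$r_i=\min\Big\{1/R,\ \tfrac12\min_{j\ne i}\theta(x_i,x_j)\Big\},\qquad\xi_i=(Rr_i)^{2-d}\ge1.$$
Let $\chi_i(x)=\chi(\theta(x,x_i)/r_i)$, where $\chi$ is smooth, equals one near zero, and vanishes on $[1/2,\infty)$.

Since $d+3\le2(d-1)$, claim 2 of Lemma 7 gives
$$\|h\|_{\mathcal H}^2\lesssim R^d\big\langle h,\big(1+(-\Delta/R^2)^{d-1}\big)h\big\rangle,$$
where $\Delta$ is the Laplacian of the sphere. In particular, $\mathcal H$ contains all smooth functions, so $T(X,X)$ is almost surely invertible. The operator on the right is local and the supports of the $\chi_i$ are disjoint. Hence, for all $v\in\mathbb R^m$,
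$$\Big\|\sum_iv_i\chi_i\Big\|_2^2\lesssim R^{-d}\sum_iv_i^2,\qquad\Big\|\sum_iv_i\chi_i\Big\|_{\mathcal H}^2\lesssim\sum_iv_i^2\xi_i. \tag{15}$$

Condition either on $x_i$ or on all the other points. In both cases $\Pr\{Rr_i\le u\}\lesssim mR^{-d}u^d$ for $u<1$. By (14), under either conditioning,
$$\mathbb E\big[\xi_i^{d/(d-1)}\mathbf 1\{Rr_i<1\}\big]\lesssim D/m. \tag{16}$$

*Step 3: capacity.* By (d) and (15), $\Sigma_i(x_i,x_i)\gtrsim1/\xi_i$. Treating the cases $Rr_i=1$ and $Rr_i<1$ separately gives
$$\|u_i\|_2^2\lesssim\|\Sigma_i(\cdot,x_i)\|_2^2+\|\Sigma_i\|\,\xi_i\,\mathbf 1\{Rr_i<1\}.$$
The operator $\Sigma_i$ is independent of $x_i$. So the second term has expectation $\lesssim D/m^2$, by Step 1 and (16).

Averaging the first term over $x_i$ gives $\|\Sigma_i\|_{HS}^2$. By (a), the min–max principle and claim 3 of Lemma 7,
$$\|\Sigma_i\|_{HS}^2\le\sum_kd_k\min\{\lambda_k,\|\Sigma_i\|\}^2\lesssim D\max\{1/m,\|\Sigma_i\|\}^2.$$
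Its expectation is also $\lesssim D/m^2$. Thus $\operatorname{Cap}\lesssim D$.

For the converse, take the degrees with $1+k\le\epsilon\omega$. By claim 1, they satisfy $1/\lambda_k\lesssim m\epsilon^{d-a}$. Since $\mathbb E\|\Sigma\|\lesssim1/m$, Lemma 11 applies for a small constant $\epsilon$. It gives $\operatorname{Cap}\gtrsim D$, which proves Theorem 8.

*Step 4: signal.* Write $f=f'+f''$, where $f'$ contains the degrees $k\le\omega$. By (c), $f'-If'=\Sigma T^{-1}f'$. Step 1 and claim 1 give
$$\mathbb E\|f'-If'\|_2^2\lesssim m^{-2}\sum_{k\le\omega}\frac{\|f_k\|_2^2}{\lambda_k^2}\lesssim\sum_{k\le\omega}\Big(\frac{1+k}\omega\Big)^{2(d-a)}\|f_k\|_2^2.$$

Next, $If''=Ih$ for $h=\sum_if''(x_i)\chi_i$. By (a), (c) and (15),
$$\|If''\|_2^2\le2\|h\|_2^2+2\|\Sigma\|\,\|h\|_{\mathcal H}^2\lesssim\sum_if''(x_i)^2\big(R^{-d}+\|\Sigma_i\|\,\xi_i\big).$$
Condition on $x_i$ and apply Hölder's inequality with exponents $d$ and $d/(d-1)$. By Step 1, (14) and (16), the bracket has conditional mean $\lesssim1/m$. Hence $\mathbb E\|f''-If''\|_2^2\lesssim\|f''\|_2^2$.

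Adding the noise term $\sigma^2\operatorname{Cap}/m$ proves Theorem 9. ∎

## Appendix D. Unnormalized DNNs

We prove Theorem 6. Take $T=F_K$ with $b=3$, or $T=\Theta_K/(K+1)$ with $b=1$. The functions $\Phi$ and $\Phi'$ have nonnegative Taylor coefficients. So $T=\mathbb E\cos^\nu\theta$ for a random integer $\nu\ge0$, as in Liang and Tran-Bach (2022). The variable $\nu$ is unbounded, which makes $T(X,X)$ almost surely invertible.

*Step 1: the tail of $\nu$.* Put $y=1-\cos\theta\in(0,1]$ and $y_l=1-F_l$. By (3),
$$y_l-y_{l+1}\asymp y_l^{3/2},\qquad1-\Phi'(F_l)\asymp y_l^{1/2}.$$
Thus $y_l\le y$ always, and $y_l\ge y/2$ for all $l\le K$ when $y\le c/K^2$.

For $b=3$, let $G(N)=(1-y)^N-1+yN$. Since $\mathbb E\nu=\Phi'(1)^K=1$, we have $\mathbb EG(\nu)=y-y_K$.

For $b=1$, let $G(N)=1-(1-y)^N$. Then $\mathbb EG(\nu)$ is the average over $0\le l\le K$ of $1-F_l\prod_{i=l}^{K-1}\Phi'(F_i)$.

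In both cases,
$$\mathbb EG(\nu)\lesssim Ky^{b/2}\ \text{ for all }y\in(0,1],\qquad\mathbb EG(\nu)\gtrsim Ky^{b/2}\ \text{ for }y\le c/K^2. \tag{17}$$
Since $G(N)\ge1/2$ when $yN\ge2$, the upper bound gives
$$\Pr\{\nu\ge N\}\lesssim KN^{-b/2}\qquad(N\ge1). \tag{18}$$

We have $G(N)\le\min\{yN,y^2N^2\}$ for $b=3$, and $G(N)\le\min\{1,yN\}$ for $b=1$. Sum (18) over dyadic ranges. The values $y\nu\notin[\epsilon,1/\epsilon]$ then contribute $O(\sqrt\epsilon\,Ky^{b/2})$ to $\mathbb EG(\nu)$. Fix a small constant $\epsilon$ and put $y=\omega^{-2}$, with $\omega\ge CK$. The lower bound in (17) gives
$$\Pr\{\epsilon\omega^2\le\nu\le\omega^2/\epsilon\}\gtrsim K\omega^{-b}.$$
One parity class of $\nu$ carries at least half of this probability.

*Step 2: eigenvalues.* Suppose that $N\asymp\omega^2$ and $k\le c\omega$ have the same parity. By (1),
$$\lambda_k(\cos^N\theta)=2\int_{\theta<\pi/2}\cos^N\theta\;P_k\gtrsim\omega^{-d}.$$
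Hence $\lambda_k(T)\gtrsim K\omega^{-d-b}$ on a set of degrees of total dimension $n\asymp\omega^d$.

*Step 3: posterior variance.* Fix $x$ and $r\le1$. In the tangent space at $x$, place balls of radius $cr$ at the vertices of a regular simplex with center $0$ and circumradius $r/2$. For small $c$, any choice of one point in each ball has $0$ in its convex hull. Call $r$ *good* if the image of every ball under the exponential map contains a sample point. This fails with probability at most $(d+1)e^{-cmr^d}$.

If $r$ is good, there are sample points $\exp_x(v_i)$ with $|v_i|\le r$, and convex weights with $\sum_iw_iv_i=0$. The feature map $x\mapsto x^{\otimes N}$ of $\cos^N\theta$ has norm one. Its second derivative along unit-speed geodesics has norm $\sqrt{3N^2-2N}\le2N$. Taylor's formula, (b) and (18) give
$$\Sigma(x,x)\le\mathbb E_\nu\min\{4,\nu^2r^4\}\lesssim Kr^b.$$
Use the smallest good radius of the form $2^jm^{-1/d}\le1$ with $j\ge0$, and use $\Sigma(x,x)\le1$ if there is none. This yields
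$$\mathbb E\operatorname{tr}\Sigma\lesssim Km^{-b/d}.$$

*Step 4: conclusion.* For the degrees of Step 2, the sum in Lemma 11 is
$$\lesssim\omega^{d+b}m^{-b/d}\asymp n\,(\omega/m^{1/d})^b.$$
It is at most $n/2$ when $\omega$ is a small constant times $m^{1/d}$. This choice satisfies $\omega\ge CK$ whenever $K\le cm^{1/d}$. Lemma 11 then gives $\operatorname{Cap}\ge n/4\gtrsim m$. ∎

## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. *ALT*, 2021.
- J. Ba, J. Kiros, G. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- Y. Cao, D. Zou, Y. Li, Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. *COLT*, 2023.
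- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Jacot, F. Gabriel, F. Ged, C. Hongler. Freeze and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. *MSML*, 2022.
- D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Foundations of Computational Mathematics*, 2021.
- T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.
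- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
- K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. *NeurIPS*, 2022.
- A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve consistency for classification. *PNAS*, 2023.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.
- K. Than. The hidden power of normalization layers in neural networks: Exponential capacity control. arXiv:2511.00958, 2025.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
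- L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.
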